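# Keeping What Pays: Uncoupled Rule Revision and Collusion in Cournot Oligopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a symmetric Cournot oligopoly in which firms replace their behavioral rules on the basis of their own profits alone. A firm occasionally tries a random rule and drops it when a review shows that it fails to beat the firm's past average by a fixed margin. Mistake probabilities do not depend on payoffs, one firm can flood the market, and the set of rules is arbitrary apart from containing a certain finite family of automata. If rule revision is slow, mistakes are rare and memory is long, then the profits that firms record are almost always Pareto efficient up to twice the margin. If moreover the margin and the grid step are small, and either marginal cost is constant or losses are recorded as zero, the industry earns almost its maximal joint profit. Both results hold for any number of firms. The efficiency result extends to a class of aggregative games.

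## 1 Introduction

What an oligopoly learns to do depends on how its firms learn. Myopic best response leads to the Cournot–Nash equilibrium, while imitation of successful outputs leads to the Walrasian outcome (Vega-Redondo, 1997). Ding, Weidenholzer and Zhang (2025) let firms choose between these two rules by copying the rules of successful rivals, and find that both survive. But a rival's rule is rarely visible, and real firms have far more than two rules to choose from. Ding et al. close by asking what happens when rules are costly, and when firms revise them using personal information only.

We answer these questions for a simple criterion and an essentially unrestricted set of rules. We keep their demand and cost assumptions, their inertia in outputs and rules, and their two kinds of mistakes. The difference is that a firm which has stumbled on a new rule puts it on trial. At each review it compares its profit since the last review with its average over the $M$ periods before the trial. It returns to its old rule unless the new one is ahead by a margin $\kappa$, which may be read as the cost of running an unfamiliar rule. After $M$ periods the old rule is forgotten.

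Two benchmarks are useful. First, under the imitative principles of Ding et al. every available rule keeps a long-run share that is bounded away from zero, however rare mistakes are and however long memory is. Second, our criterion is not collusive in itself. When the only rules are fixed quantities, and memory is long but short relative to the time between mistakes, it leads to an approximate equilibrium of the one-shot game.

The outcome changes once rules can react to the past. Suppose that one firm can drive the price to zero, and that the set of rules contains a certain finite family of automata, together with anything else. Let rule revision be slow, let the mistake probability $\varepsilon$ be small, and let $M$ be at least a constant times $\log(1/\varepsilon)$. Theorem 1 shows that at almost all dates no feasible outcome would raise every firm's average recorded profit by $2\kappa$.

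Theorem 2, our main result, selects on the Pareto frontier. Let the margin and the grid step be small, and suppose that marginal cost is constant or that firms record a loss as a profit of zero. Then the industry earns almost the maximal joint profit, for every number of firms. When losses are recorded as zero and costs are strictly convex, each firm produces close to the collusive quantity almost all of the time.

The mechanism has two parts. An inefficient arrangement is overturned by a few coincident mistakes, because an improvement for everybody passes everybody's reviews. A cartel protected by price wars is not, because any group of experimenters contains a member who fails. The second part explains equal shares when losses are recorded as zero. A price war lowers each firm's standard in proportion to its profit, whereas all firms demand the same margin. A war therefore makes room for a more equal agreement, which is also cheaper to produce when costs are strictly convex. We show that the war needed to overturn an unequal cartel is then shorter than any disturbance that can unsettle the equal one.

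These are long-run statements. The transitions we use involve simultaneous trials by all firms, and we make no claim that they are fast.

### Related literature

Rule evolution has been studied by Juang (2002), Juang and Sabourian (2021) and Ding et al. (2025); Schipper (2009) holds the mix of rules fixed. Juang and Sabourian obtain efficient and egalitarian outcomes when agents who do badly mutate more often, and they find indeterminacy for rich rule sets when mutation is independent of payoffs. Their agents observe the rules and payoffs of others.

The closest selection results in repeated games are due to Jindani (2022), for two players, and Wang and Wu (2026), who obtain near-monopoly profit in symmetric Cournot games. In both papers players hold beliefs, respond to them, and experiment at rates that decrease with their payoffs. Those rates determine the selection. Probabilities that depend on payoff levels also drive the uncoupled dynamics of Pradelski and Young (2012) and Marden, Young and Pao (2014). Our firms hold no beliefs, always make mistakes at the same rates, and accept or reject a rule by a deterministic comparison. The rules competing with collusion may have unbounded memory.

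Other dynamics produce cooperation directly at the level of actions. They rely on imitation of long-run averages (Bergin and Bernhardt, 2009), aspirations (Karandikar et al., 1998), average testing (Arieli and Babichenko, 2012) or directional trial and error (Huck, Normann and Oechssler, 2004). Our second benchmark shows that the present mechanism is different. In experiments, Cournot players drift towards collusion over long horizons (Friedman et al., 2015), and information about rivals' payoffs slows this down (Huck, Leutgeb and Oprea, 2017).

Several ingredients of our argument are borrowed. Testing an experiment against a benchmark payoff follows Young (2009). Trigger strategies go back to Friedman (1971), their use with a tolerance to Radner (1980), and immunity to coalitions in repeated games to Aumann (1959). Joint trials act like the secret handshake of Robson (1990). The instability of unequal divisions has precedents in Agastya (1999) and Newton (2012). Our comparison of entry and exit probabilities is in the spirit of Ellison (2000).

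Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs, and Appendix B treats other games.

## 2 The model

### 2.1 The base game

The set of firms is $N=\{1,\dots,n\}$ with $n\ge2$. At an output profile $\mathbf q$ with total $Q$, firm $i$ earns
$$\pi_i(\mathbf q)=p(Q)q_i-c(q_i).$$
Inverse demand is twice differentiable with $p'<0$ and $p''\le0$ on $[0,Q_{\max}]$, and is zero from $Q_{\max}$ on. Cost is twice differentiable with $c'>0$, $c''\ge0$ and $c'(0)<p(0)$. We measure profit relative to shutting down, so $c(0)=0$. The Cournot–Nash equilibrium is unique, and we write $\pi^N$ for its profit per firm.

**Definition 1.** The *collusive quantity* $q^C$ is the unique maximizer of $p(nq)q-c(q)$, and $\pi^C>0$ is the maximum. The profile $(q^C,\dots,q^C)$ is called *collusive*.

By convexity of cost, industry profit never exceeds $n\pi^C$. Fix a capacity $K\ge Q_{\max}$. Firms choose from the grid $\Gamma$ consisting of $K$ and all multiples of $\lambda>0$ in $[0,K]$, and we assume $q^C\in\Gamma$.

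Rules are evaluated by *recorded profit* $y_i$, for which we allow two conventions. Under *full liability*, $y_i=\pi_i$. Under *limited liability*, $y_i=\pi_i^+=\max\{\pi_i,0\}$, as when a manager shares in profits but not in losses.

Let $F$ be the set of vectors lying weakly below some convex combination of the vectors $\mathbf y(\mathbf q)$, $\mathbf q\in\Gamma^n$. Shutting down the loss-making firms gives every firm at least $\pi_i^+(\mathbf q)$. Hence $F$ is the same under both conventions, and $\sum_i y_i\le n\pi^C$ under both.

### 2.2 The dynamic process

In each period $t=1,2,\dots$ firms produce and receive their profits. At the end of the period, which we call *date* $t$, they may revise their rules.

#### 2.2.1 Action revision

In each period a firm receives an opportunity to change its output with probability $\theta\in(0,1]$. It then follows its current rule. Otherwise its output stays the same.

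A *rule* prescribes a distribution on $\Gamma$ as a function of the entire history and the date of its adoption. The set $\mathcal R$ of available rules is finite or countable. It may contain best response, imitation and any learning algorithm. Three kinds of rules play a special role.

**Example 1.** An *unconditional rule* always prescribes the same quantity.

**Example 2.** The *forgiving trigger* $T_s$, with $s\in(0,1)$, prescribes $q^C$ if the previous profile was collusive. Otherwise it prescribes $q^C$ with probability $s$ and $K$ with probability $1-s$.

**Example 3.** A *plan* is a finite list of output profiles. The $i$-th *plan rule* cycles through the list from its adoption on and prescribes the $i$-th coordinates. Once some firm has changed its output to a quantity other than the one listed for it, the rule prescribes $K$ forever.

All of these are finite automata, with randomization in the case of $T_s$.

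#### 2.2.2 Rule revision

At each date a firm has a *review* with probability $\gamma\in(0,1)$. Every firm has an *established* rule, which it uses unless it has another rule *on trial*. Its average recorded profit is
$$b_i(t)=\frac1M\sum_{r=t-M+1}^{t}y_i(r).$$
Fix a margin $\kappa>0$. Under the **Own-Record** criterion the following steps are taken in order at date $t$.

1. If firm $i$ has a review and a trial in progress, it computes its average recorded profit $f_i(t)$ since its previous review. The review is *passed* if $f_i(t)\ge B_i+\kappa$, where $B_i$ is the trial's benchmark. Otherwise the trial is dropped.
2. A trial that has lasted $M$ periods and has not been dropped ends, and its rule becomes the established rule.
3. If firm $i$ has a review and makes a rule mistake, it starts a new trial with benchmark $B_i=b_i(t)$. This replaces any trial in progress.

The criterion uses nothing except the firm's own profits.

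### 2.3 Mistakes and long-run outcomes

A firm revising its output makes an *action mistake* with probability $\varepsilon$, and draws a quantity from a fixed distribution with full support on $\Gamma$. A reviewing firm makes a *rule mistake* with probability $\varepsilon^\eta$, where $\eta\ge1$. It draws its trial rule from a fixed distribution with full support on $\mathcal R$. Opportunities, reviews and mistakes are independent of each other, across firms and over time. The initial state, which includes $M$ periods of history, is arbitrary.

The process need not have finitely many states, so we work with time averages. The *long-run frequency* of events $E_t$ is $\limsup_H\frac1H\sum_{t\le H}\Pr(E_t)$. The *long-run profit* is
$$\liminf_{H\to\infty}\frac1{nH}\sum_{t\le H}\sum_{i\in N}\mathbb E\,\pi_i(t).$$

**Definition 2.** A statement holds *under slow revision and long memory* if there is $\gamma_0>0$ such that, for each $\gamma\le\gamma_0$, there are $\varepsilon_0>0$ and $A<\infty$ for which it holds from every initial state whenever $0<\varepsilon\le\varepsilon_0$ and $M\ge A\log(1/\varepsilon)$.

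No upper bound is placed on $M$. In particular, mistakes may occur at a fixed small rate while memory grows.

## 3 Results

We start with the two benchmarks. In the model of Ding et al. (2025), a firm's record is its average profit since its last review, taken over at most $M$ periods. Mistakes aside, a reviewing firm can adopt only rules that are in use (*No-Birth*). It adopts any rule with the best record with positive probability (*Survival-of-the-Fittest*).

**Proposition 1.** *In that model, let $\theta<1$ and $\varepsilon\le1/2$, and let the adoption probability of a best rule be bounded away from zero. For every $\rho\in\mathcal R$, the probability that all firms use $\rho$ is eventually bounded below by a positive constant that depends on neither $\varepsilon$ nor $M$.*

This is the inertia argument of their Lemma 5, applied to an arbitrary rule. From now on firms use the Own-Record criterion. Call $\mathbf q\in\Gamma^n$ a *$\kappa$-equilibrium* if no firm can raise its recorded profit by $\kappa$ or more through a unilateral change.

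**Proposition 2.** *Let $\mathcal R$ consist of the unconditional rules, and fix $\kappa$, $\gamma$ and $\theta$. If $M\to\infty$ and $\varepsilon M\to0$, the long-run frequency of profiles that are not $\kappa$-equilibria tends to zero.*

As $\kappa$ and $\lambda$ vanish, every limit of $\kappa$-equilibria is the Cournot–Nash profile or, under limited liability, possibly a profile at which nobody earns a positive profit. So trying out quantities yields at most about $\pi^N$.

We now turn to rich sets of rules. Call a date *fresh* if, after the revisions at that date, all firms have $T_s$ as their established rule, no trial is in progress, and the last $M$ profiles were collusive. The first lemma shows that a fresh date is easy to reach whenever everybody can be made better off. We write $\mathbf 1=(1,\dots,1)$.

**Lemma 1.** *Let $h>0$ and $\kappa\le\pi^C$. There are a finite set of plan rules and a constant $C_1$, depending only on $h$, $\theta$ and the base game, with the following property. Suppose that $\mathcal R$ contains these rules and $T_s$, that $\gamma\le1/2$ and $M\ge5$, and that $\mathbf b(t)+(\kappa+h)\mathbf 1\in F$. Then, given the history up to the profits of period $t$, date $t+3M+4$ is fresh with probability at least*
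$$\alpha\,\varepsilon^{2n\eta+1}(1-\varepsilon)^{8nM}e^{-C_1\gamma^2M},$$
*where $\alpha>0$ does not depend on $\varepsilon$, $M$ or the history.*

A direct move to $T_s$ could be rejected by a firm that currently earns more than $\pi^C$. The firms therefore first adopt a plan that suits them all. One action mistake turns the plan into a lasting price war, and after that all of them accept $T_s$.

The next lemma measures how hard it is to leave. Fix $\kappa'\in\{\kappa/2,\kappa\}$. The first fresh date opens a *collusive phase*. A phase opened at $\sigma$ ends at the first date $\tau>\sigma$ at which a trial becomes established or $b_i(\tau)<\pi^C-\kappa'$ for some $i$. The next phase opens at the first fresh date from $\tau$ on.

**Lemma 2.** *Let $\kappa\le\pi^C$, and consider two cases.*

*(i) $\kappa'=\kappa/2$, and $\xi>0$ is a suitable constant depending on $\kappa$ and the base game.*

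*(ii) Liability is limited, $\kappa'=\kappa$, and $\xi$ is any number with $0<\xi<\kappa/(\pi^C+\kappa)$.*

*In each case there is $s\in(0,1)$ such that, under slow revision and long memory, the probability that a collusive phase ends at any given date $t\ge2M$ is at most $(1-\gamma)^{\xi M}$.*

The rules on trial here are arbitrary. They may coordinate, take turns, or sacrifice one firm for another. Nevertheless, a lasting disturbance essentially requires failing trials to escape review, and each such period costs a factor $1-\gamma$.

For small $\gamma$, the exponent in Lemma 1 is of order $\gamma^2M$, while that in Lemma 2 is of order $\gamma M$. This gives our first theorem. Call date $t$ *inefficient* if $\mathbf b(t)+2\kappa\mathbf 1\in F$.

**Theorem 1.** *Fix the grid, $\theta$ and $0<\kappa\le\pi^C$, and take either liability convention. There are a finite set $\mathcal R_0$ of automata and a constant $d>0$ such that for every $\mathcal R\supseteq\mathcal R_0$, under slow revision and long memory, the long-run frequency of inefficient dates is at most $e^{-d\gamma M}$.*

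With strictly convex costs, Pareto efficiency still permits unequal cartels that produce at unnecessary expense. The following lemma is the key to excluding them. We write $\bar u$ for the mean of the coordinates of $\mathbf u$.

**Lemma 3.** *For every $z>0$ there are $a>0$ and $\lambda_0>0$ with the following property. If $\lambda\le\lambda_0$, $\mathbf u\in F$, $\mathbf u\ge0$ and $\bar u\le\pi^C-z$, then*
$$(1-x)\mathbf u+x(\pi^C+a)\mathbf 1\in F\qquad\text{for all }x\in[0,1/2].$$

Under limited liability, a price war lasting $xM$ periods lowers the benchmarks from $\mathbf u$ to $(1-x)\mathbf u$. By Lemma 3, all firms can then be offered the margin $\kappa$ as soon as $x$ exceeds $\kappa/(\pi^C+a)$. By Lemma 2(ii), unsettling the equal cartel takes at least about $\kappa M/(\pi^C+\kappa)$ periods. Since $a$ does not depend on $\kappa$, the equal cartel is the more durable one when $\kappa$ is small. This leads to our main result.

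**Theorem 2.** *Suppose that liability is limited or that marginal cost is constant, and let $\zeta>0$. There are $\lambda_0,\kappa_0>0$ such that for every $\lambda\le\lambda_0$, $0<\kappa\le\kappa_0$ and $\theta\in(0,1]$ there is a finite set $\mathcal R_0$ of automata with the following property. For every $\mathcal R\supseteq\mathcal R_0$, under slow revision and long memory, the long-run profit is at least $\pi^C-\zeta$.*

**Remark.** Industry profit equals $n\pi^C$ only if $Q=nq^C$, and with strictly convex costs only at the collusive profile. By compactness and Markov's inequality, taking $\zeta$ small in Theorem 2 therefore places total output arbitrarily close to $nq^C$ in all but an arbitrarily small share of periods. With limited liability and strictly convex costs, the same holds for each firm's output and $q^C$.

**Example 4.** Take the market used by Ding et al., with $n=4$, $p(Q)=\max\{90-Q,0\}$ and $c(q)=q^2/2$. For $\eta>1$, their two-rule model selects the outputs $15$ and $18$, with profits $337.5$ and $162$. Under the conditions of Theorem 2 with limited liability, each firm almost always produces close to $10$ and earns close to $450$.

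## 4 Conclusion

Firms that merely keep what has paid for themselves can end up in a cartel. They need no agreement, no information on their rivals' rules or profits, and no tendency to experiment more when they do badly. Under the conditions of Theorem 2, it is enough that certain history-dependent rules are among those they might try. Propositions 1 and 2 show that neither the imitative principles of Ding et al. nor the testing of fixed quantities has this effect.

Our theorems identify outcomes, and do not say which rules are used to implement them. Two further questions remain open. With full liability and strictly convex costs we have proved Pareto efficiency but not equal shares. And our bounds do not say how quickly collusion arises from familiar starting points, such as an industry of imitators.

## Appendix A: Main Proofs

We generate the process from independent variables attached to each firm and period:

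- an action opportunity and a review;
- an *action flag*, raised with probability $\varepsilon$;
- a *rule flag*, raised with probability $\varepsilon^\eta$;
- a coin for $T_s$, showing heads with probability $s$;
- the random draws required by mistakes and by other rules.

A mistake occurs when a flag coincides with the corresponding opportunity or review. After a non-collusive profile, $T_s$ prescribes $q^C$ on heads and $K$ on tails.

Let $\Delta$ be the difference between the largest and smallest recorded profit, and let $w=y_i(K,\dots,K)\le0$. We use two properties of the base game.

**(E)** $\sum_i y_i(\mathbf q)\le n\pi^C$ for all $\mathbf q$.

**(P)** If $S\subsetneq N$ and all firms outside $S$ produce $K$, then $\sum_{j\in S}y_j\le|S|\pi^C$.

Property (P) holds because the price is zero. Note also that $\kappa\le\pi^C$ implies $\kappa\le\pi^C-w\le\Delta$.

### A.1 The benchmarks

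**Proof of Proposition 1.** Put $\delta=\varepsilon^\eta$, and let $j$ have the highest profit in period $t$. Consider the following event. All firms review at date $t$, and $j$ adopts $\rho$ by mistake. No output changes in period $t+1$. All firms review again and copy $j$, whose one-period record is maximal. This event has probability at least $\alpha\delta$, with $\alpha>0$ independent of $\varepsilon$ and $M$.

By No-Birth, an industry using only $\rho$ ceases to do so with probability at most $n\delta$ per period. So the probability $m_t$ that all firms use $\rho$ satisfies $m_{t+2}\ge\alpha\delta$ and
$$m_{t+2}\ge(1-2n\delta)m_t+\alpha\delta(1-m_t).$$
If $(2n+\alpha)\delta\le1$, iterate the second inequality; otherwise use the first. In both cases $\liminf m_t\ge\alpha/(2n+\alpha)$. ∎

**Proof of Proposition 2.** Suppose that $q''>q'$ is weakly better than $q'$ against rival output $X$. Then $q''+X<Q_{\max}$, since cost is strictly increasing. As $p'+qp''<0$ in that region, $q''$ is strictly better than $q'$ against any $X'<X$. In a finite game with additive aggregation and this strict single-crossing property, every best-response improvement path is finite (Kukushkin, 2004, Theorem 2). Hence from every profile some sequence of best responses, each raising recorded profit by at least $\kappa$, reaches a $\kappa$-equilibrium.

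Call a date *settled at $\mathbf q$* if no trial is in progress, the established rules are $\mathbf q$, and the last $M$ profiles were $\mathbf q$. From any state, a settled date occurs within $2M+1$ periods with probability at least $\theta^n/2$ once $\varepsilon M$ is small. Excursions from settled dates therefore have expected length $O(M)$. They begin with probability $O(\varepsilon)$, so unsettled dates have frequency $O(\varepsilon M)\to0$.

Observe the process at settled dates, and put $\delta=\varepsilon^\eta$. This gives a Markov chain on $\Gamma^n$ in which every move requires a rule mistake. An excursion containing a rule mistake and at least one other mistake has probability $O(\delta\varepsilon M)=o(\delta)$. Thus all moves have probability $O(\delta)$.

At a $\kappa$-equilibrium a lone trial fails every review, so it becomes established with probability at most $(1-\gamma)^M$. The set of $\kappa$-equilibria is therefore left with probability $o(\delta)$. A lone trial that gains at least $\kappa$ becomes established if the firm moves at once, so each such improvement has probability of order $\delta$.

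In a stationary distribution, the flow into the set of $\kappa$-equilibria equals the flow out of it, which is $o(\delta)$. Hence profiles one improvement away from this set have vanishing mass. The flow out of them, and so into them, is then $o(\delta)$. Induction along the improvement paths completes the proof. ∎

For the comment after the proposition, note that limits of $\kappa$-equilibria are equilibria of the game with payoffs $y_i$ on $[0,K]^n$. Under limited liability, if one firm earns a positive profit at such a profile, then $p(Q)>c'(0)$. Every firm can then earn a positive profit, so the profile is a Cournot–Nash equilibrium.

### A.2 Reaching collusion

**Proof of Lemma 1.** Choose $D$ so large that for each $\mathbf v\in F$ some list of $D$ profiles has average recorded profit at least $\mathbf v-(h/4)\mathbf 1$. Choose $L\ge2$ with $\Delta n/(\theta L)\le h/4$. Our plans are all lists of $D$ profiles, with each entry repeated for a block of $L$ periods.

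Take the plan for $\mathbf v=\mathbf b(t)+(\kappa+h)\mathbf 1$. We prescribe three stages, and require that no flag be raised except those mentioned.

*Stage 1 ($M$ periods).* At date $t$ all firms review, make rule mistakes and draw their plan rules. Firm $i$ passes a review if its average since the previous review is at least $v_i-h$.

Consider the output path that results if all firms keep their plan rules for $M$ periods. It depends only on the initial outputs and the action opportunities. Call $(i,r,r')$, with $t\le r<r'\le t+M$, *deficient* if firm $i$ averages less than $v_i-h$ over the periods $r+1,\dots,r'$ of this path.

Let $\ell=r'-r$. Over these periods the listed profiles give firm $i$ a total of at least $\ell(v_i-h/4)-\Delta DL$. Within a block, actual and listed profiles differ only until every firm has had an action opportunity. These waiting times, truncated at $L$, are independent across blocks and have mean at most $n/\theta$. The interval meets at most $\ell/L+2$ blocks. By Hoeffding's inequality, the triple is deficient with probability at most $C'e^{-\ell/C'}$, where $C'$ depends only on $h$, $\theta$ and the game.

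Let $X_0$ count the deficient triples with $r=t$, and let $X_1$ count the others. Then $\mathbb EX_0\le C_0$ and $\mathbb EX_1\le C_0M$ for a constant $C_0$ of the same kind.

All reviews are passed if there is no deficient triple $(i,r,r')$ for which $i$ reviews at both $r$ and $r'$. Given the path, each of these requirements is a decreasing event in the independent review indicators. Decreasing events are positively correlated under a product measure (Harris, 1960). So all requirements hold with conditional probability at least $(1-\gamma)^{X_0}(1-\gamma^2)^{X_1}$. By Jensen's inequality, the plan rules become established with probability at least
$$(1-\gamma)^{C_0}(1-\gamma^2)^{C_0M}\ge2^{-C_0}e^{-2C_0\gamma^2M}.$$

*Stage 2 ($M+4$ periods).* All firms have action opportunities in the first four periods. Since $L\ge2$, the listed profile in the second or third of these periods equals that of the period before. In such a period firm 1 makes an action mistake and changes its output. All plan rules prescribe $K$ from then on, so at the end of the stage $b_i=w$ for all $i$.

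*Stage 3 ($M$ periods).* At the end of Stage 2 all firms review and draw $T_s$ by mistake. In the next period all have action opportunities and heads. Play is collusive from then on, and all reviews are passed because $\pi^C\ge w+\kappa$. The last date of this stage is fresh.

We have used $2n$ rule mistakes, one action mistake and a bounded number of other prescribed events. At most $8nM$ further flags must stay down. The claim follows with $C_1=2C_0$. ∎

### A.3 Leaving collusion

**Proof of Lemma 2.** We define regular windows, show that they are very likely, and then show that a phase cannot end at the close of a regular window. The proof uses constants $\beta\in(0,1)$ and $\xi_1\in(\xi,1)$. They are fixed in Steps 4 and 5, independently of $\gamma$, $\varepsilon$ and $M$.

*Step 1: regular windows.* Let $W=\{t-2M+1,\dots,t\}$. A period is a *leak* if its profile is not collusive and some firm using $T_s$ does not produce $K$. A period is *stalled* if its profile is not collusive and all firms use $T_s$. A *gap* is a set $\{i\}\times I$, where $I\subseteq W$ is an interval and firm $i$ has no review at any date in $I$ except possibly the last.

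For a small $\phi>0$, call $W$ *regular* if the following hold.

(a) At most $\phi M$ flags are raised in $W$.

(b) $W$ contains at most $\beta M$ leaks and at most $\beta M$ stalled periods.

(c) Any $6n\phi M$ or fewer disjoint gaps have fewer than $\xi_1M$ elements in total.

*Step 2: irregular windows are rare.* Put
$$s=\frac{\theta\beta}{32n},\qquad r=\Big(\frac{\theta s}2\Big)^n,\qquad\xi_2=\frac{\xi+\xi_1}2.$$
Let $\gamma$ be so small that $1-\gamma\ge\exp(-\min\{\theta\beta/(48n),\,r\beta/8\})$. Then choose $\phi$ so small that
$$5\phi<\min\Big\{\frac{\theta\beta}{8n},\frac{r\beta}2\Big\},\qquad(1-\gamma)^{\xi_1-6n\phi}\,\phi^{-12n\phi}\le(1-\gamma)^{\xi_2}.$$
Finally let $M\ge n/\phi$, and let $\varepsilon\le1/4$ satisfy $(4en\varepsilon/\phi)^\phi\le e^{-1}$.

The number of flags is dominated by a binomial variable with parameters $4nM$ and $\varepsilon$. So (a) fails with probability at most $e^{-M}\le(1-\gamma)^M$. When (a) holds, at most $\phi M$ trials start in $W$ and at most $n+\phi M$ end there. Hence there are at most $3\phi M$ changes of rule.

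Call a leak an *$i$-leak* if firm $i$ uses $T_s$ and does not produce $K$. Call it *closed* if in the next period $i$ has an action opportunity, no action flag and tails. Given the past, this has probability at least $\theta/2$. After a closed $i$-leak, firm $i$ produces $K$ until it has heads, an action flag or a change of rule. So under (a), the number of closed $i$-leaks in $W$ is at most $5\phi M$ plus the number of $i$'s heads in $W$.

Put $m=\beta M/n$. We apply Chernoff bounds twice. The probability that there are more than $m$ $i$-leaks but fewer than $\theta m/4$ closed ones is at most $e^{-\theta m/16}$. The probability that $i$ has at least $\theta m/8$ heads is at most $e^{-\theta m/48}$. Since $5\phi M<\theta m/8$, outside these two events (a) implies that there are at most $m$ $i$-leaks.

Similarly, call a stalled period *closed* if in the next period all firms have action opportunities, no action flags and heads. This has conditional probability at least $r$. After a closed stalled period, play is collusive until there is an action flag or a change of rule. So under (a), at most $5\phi M<r\beta M/2$ stalled periods are closed. The probability that (a) holds and more than $\beta M$ periods are stalled is thus at most $e^{-r\beta M/8}$.

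Altogether, the probability that (a) holds and (b) fails is at most $(2n+1)(1-\gamma)^M$.

For (c), put $J=6n\phi M$. A collection of disjoint sets of the form $\{i\}\times I$ is determined by the set of their first elements and the set of their last elements. The number of collections with at most $J$ members is therefore at most
$$(2enM/J)^{2J}\le\phi^{-12n\phi M}.$$
A given collection with at least $\xi_1M$ elements consists of gaps with probability at most $(1-\gamma)^{\xi_1M-J}$. So (c) fails with probability at most $(1-\gamma)^{\xi_2M}$.

Hence $W$ is irregular with probability at most $(2n+3)(1-\gamma)^{\xi_2M}$. For large $M$ this is at most $(1-\gamma)^{\xi M}$.

*Step 3: spells.* Suppose, for a contradiction, that a phase opened at $\sigma$ ends at $\tau=t$ and that $W$ is regular. In the periods $\sigma+1,\dots,\tau$, every firm without a trial uses $T_s$, and every trial has a benchmark of at least $\pi^C-\kappa'$. In each of these periods,
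$$\sum_{j\text{ on trial}}(y_j-\pi^C)\le0\qquad\text{unless the period is a leak.}\tag{A.1}$$
Indeed, this follows from (E) if all firms are on trial, and it is trivial if play is collusive. Otherwise it follows from (P).

Let $W'$ and $W''$ be the first and second halves of $W$. Cut each trial of the phase into *spells* at its firm's reviews, truncating at $\tau$. Call a spell *ordinary* if it has all three of these properties:

- it ends with a passed review;
- it lies within $W'$ or within $W''$;
- the set of firms on trial is the same in all of its periods.

Call the other spells that meet $W$ *exceptional*. In an ordinary spell the firm's average is at least $\pi^C+\kappa-\kappa'$.

At most $2\phi M$ trials meet $W$, and each has at most one spell that does not end with a passed review. Every other exceptional spell straddles the start of $W$, its midpoint, or the start or end of a trial. There are at most $4\phi M$ such cut points, and each lies inside at most $n$ spells. So there are at most $6n\phi M$ exceptional spells, and their intersections with $W$ are disjoint gaps.

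Let $S'$ and $S''$ count the firm–period pairs of exceptional spells in $W'$ and $W''$. By (c),
$$S'+S''<\xi_1M.\tag{A.2}$$

*Step 4: case (i).* Choose $\beta$ with $2\beta\,(1+(n+1)\Delta/\kappa)\le\kappa/(2\Delta)$, and put $\xi_1=\beta$ and $\xi=\beta/2$.

Let $Z$ count the firm–period pairs on trial in $W''$ after $\sigma$. Sum $y_j-\pi^C$ over these pairs. By (A.1), the sum is at most $n\Delta\beta M$. Ordinary spells contribute at least $\kappa/2$ per pair on average, and every other pair contributes at least $-\Delta$. With (A.2) this gives
$$\frac\kappa2(Z-\beta M)\le(n+1)\Delta\beta M.$$
Hence $Z+\beta M\le\kappa M/(2\Delta)<M$. In particular, no trial has lasted throughout $W''$.

The periods of $W''$ up to $\sigma$ are collusive. Every later non-collusive period is stalled or has a firm on trial, so there are at most $Z+\beta M$ of them. Thus $b_i(\tau)\ge\pi^C-\kappa/2$ for all $i$. The phase does not end at $\tau$, a contradiction.

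*Step 5: case (ii).* Now $0\le y_i\le n\pi^C$, and all recorded profits are zero when some firm produces $K$. Choose $\xi_1$ strictly between $\xi$ and $\kappa/(\pi^C+\kappa)$, and choose $\beta$ with
$$\kappa-2n^2\pi^C\beta\ge\xi_1(\pi^C+\kappa).\tag{A.3}$$

Let $V$ be a half of $W$ that contains no period before $\sigma-M+1$, and let $S_V$ be the corresponding count $S'$ or $S''$. We claim that for every firm $i$,
$$\sum_{r\in V}\big(\pi^C-y_i(r)\big)\le\pi^C\big(S_V+n^2\beta M\big).\tag{A.4}$$
The ordinary spells of $i$ contribute at most zero in total. Collusive periods, including those up to $\sigma$, contribute zero. Each remaining period contributes at most $\pi^C$ and is of one of three kinds.

- It is stalled. There are at most $\beta M$ such periods.
- Some firm is in an exceptional spell. There are at most $S_V$ such periods.
- Firm $i$ is not on trial, and some $j\ne i$ is in an ordinary spell.

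In the third case, $i$ uses $T_s$ throughout $j$'s spell. So in that spell $j$ records $\pi^C$ in collusive periods, at most $n\pi^C$ in leaks, and zero otherwise. Its average is at least $\pi^C$. The spell therefore has at most $n$ times as many non-collusive periods as leaks. Summing over spells and over $j$ gives at most $n(n-1)\beta M$ periods of the third kind. This proves (A.4).

If the phase ends because $b_i(\tau)<\pi^C-\kappa$, then (A.4) for $W''$ gives $\kappa M<\pi^C(S''+n^2\beta M)$. This contradicts (A.2) and (A.3).

Otherwise a trial of some firm $i$ occupies all of $W''$, and its benchmark $B_i$ is the average of $y_i$ over $W'$. Since this trial started after $\sigma$, (A.4) applies to $W'$. Put $\mu=\min\{\kappa,\,B_i+\kappa-\pi^C\}\in[0,\kappa]$. Then
$$(\kappa-\mu)M\le\pi^C\big(S'+n^2\beta M\big).\tag{A.5}$$

Now sum $y_j-\pi^C$ over all firm–period pairs on trial in $W''$. By (A.1) and (E), the sum is at most $n\pi^C\beta M$. The ordinary spells of $i$ cover at least $M-S''$ periods and contribute at least $\mu$ per period on average. Other ordinary spells contribute at least zero, and each exceptional pair contributes at least $-\pi^C$. Hence
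$$\mu M\le(\pi^C+\kappa)S''+n\pi^C\beta M.\tag{A.6}$$
Adding (A.5) and (A.6) yields
$$\kappa M\le(\pi^C+\kappa)(S'+S'')+2n^2\pi^C\beta M,$$
which again contradicts (A.2) and (A.3). ∎

### A.4 The main theorems

**Proof of Lemma 3.** The first-order condition for $q^C$ shows that
$$m:=p(nq^C)-c'(q^C)=-nq^Cp'(nq^C)>0.$$
For small $\omega\in(0,1/2]$, consider the profile
$$q_i=q^C+\omega(u_i-\bar u)/m.$$
Its total output is $nq^C$. So $\pi_i(\mathbf q)=\pi^C+\omega(u_i-\bar u)+o(\omega)$, uniformly over $\mathbf u\in[0,n\pi^C]^n$.

Fix $\omega$ so small that the profile lies in $[0,K]^n$ and the error is at most $\omega z/4$. Then choose $\lambda_0$ so that rounding to the grid changes profits by at most $\omega z/4$. Since $\bar u\le\pi^C-z$, the set $F$ contains
$$\mathbf u'=\omega\mathbf u+(1-\omega)(\pi^C+a)\mathbf 1,\qquad\text{where }a=\frac{\omega z}{2(1-\omega)}.$$
The vector in the lemma is the convex combination of $\mathbf u$ and $\mathbf u'$ that puts weight $x/(1-\omega)\le1$ on $\mathbf u'$. ∎

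Both theorems use the following counting argument. Suppose that certain dates are labeled *bad*, depending on $\mathbf b(t)$, and that no bad date lies in the interval $[\sigma,\tau)$ of a collusive phase. Suppose also that Lemma 2 holds with exponent $\xi$. Finally, suppose that for some fixed $\ell\le5M$ and $0\le x<\xi$, after each bad date $t$ the date $t+\ell$ is fresh with conditional probability at least
$$P=\alpha\,\varepsilon^{C}(1-\varepsilon)^{10nM}e^{-C_1\gamma^2M}(1-\gamma)^{xM}.\tag{A.7}$$
Here $\alpha$ and $C$ do not depend on $\varepsilon$ or $M$, and $C_1$ does not depend on $\gamma$ either. Put $d=(\xi-x)/3$. We claim that, under slow revision and long memory,
$$\text{the long-run frequency of bad dates is at most }e^{-d\gamma M}.\tag{A.8}$$

If $t$ is bad and $t+\ell$ is fresh, then a phase opens in $(t,t+\ell]$. Each opening is counted for at most $\ell$ bad dates. The number of openings exceeds the number of endings by at most one. By Lemma 2,
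$$P\cdot\mathbb E\,\#\{\text{bad }t\le H\}\le\ell\,\big(1+2M+(H+\ell)(1-\gamma)^{\xi M}\big).$$

Take $\gamma$ so small that $C_1\gamma\le d/2$, and then $\varepsilon\le\min\{1/4,\gamma d/(40n)\}$. Then $P\ge\alpha\varepsilon^C(1-\gamma)^{(x+d)M}$. The frequency of bad dates is therefore at most
$$5M\alpha^{-1}\varepsilon^{-C}(1-\gamma)^{2dM}.$$
For $M\ge A\log(1/\varepsilon)$ with $A$ large, this is at most $(1-\gamma)^{dM}$. This proves (A.8).

**Proof of Theorem 1.** Take $\xi$ and $s$ from Lemma 2(i). Let $\mathcal R_0$ consist of $T_s$ and the plan rules of Lemma 1 for $h=\kappa$. Label the inefficient dates bad.

During a phase, $b_i(t)\ge\pi^C-\kappa/2$ for all $i$, so by (E) no date in $[\sigma,\tau)$ is bad. Lemma 1 gives (A.7) with $x=0$. Now apply (A.8). ∎

**Proof of Theorem 2.** On $[0,K]^n$, define the continuous nonnegative functions
$$g=\pi^C-\frac1n\sum_i\pi_i,\qquad g^+=\pi^C-\frac1n\sum_i\pi_i^+.$$
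If $g^+(\mathbf q)=0$, then no firm makes a loss. For otherwise shutting down the loss-makers would strictly raise the price, and industry profit would exceed $n\pi^C$. So $g^+=0$ implies $g=0$. By compactness there is $C_\zeta>0$ with $g\le\zeta/2+C_\zeta g^+$.

Put $z=\min\{\zeta/(6C_\zeta),\,\pi^C/3\}$. Call date $t$ *poor* if the average of $g^+$ over the last $M$ periods is at least $2z$. It suffices to show that poor dates have long-run frequency at most $z/\pi^C$. Indeed, since $g^+\le\pi^C$, the long-run average of $g^+$ is then at most $3z$, and that of $g$ is at most $\zeta$.

*Case 1: limited liability.* Date $t$ is poor exactly when $\bar b(t)\le\pi^C-2z$. Take $a$ and $\lambda_0$ from Lemma 3, and let $\kappa\le\kappa_0=\min\{a/8,z/2\}$. Put
$$x=\frac\kappa{\pi^C+a/2},\qquad\xi=\frac\kappa{\pi^C+a/4},\qquad h=\frac{xa}2.$$
Then $x<\xi<\kappa/(\pi^C+\kappa)$. Take $s$ from Lemma 2(ii). Let $\mathcal R_0$ consist of $T_s$, the unconditional rule $K$, and the plan rules of Lemma 1 for $h$.

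Label the poor dates bad. Since $\kappa<2z$, none lies in the interval $[\sigma,\tau)$ of a phase.

Let $t$ be poor, let $M\ge1/x$, and put $k=\lceil xM\rceil$. Then $k/M\le2x\le z/\pi^C$. Consider the following event. Firm 1 draws the rule $K$ by mistake at date $t$, has an action opportunity in period $t+1$, and has no review at the dates $t+1,\dots,t+k-1$. No other flag is raised before the revisions at date $t+k$. This event has probability at least
$$\alpha'\varepsilon^\eta(1-\varepsilon)^{2nM}(1-\gamma)^{xM},$$
with $\alpha'>0$ independent of $\varepsilon$ and $M$.

On this event all recorded profits are zero for $k$ periods. So $\mathbf b(t+k)=(1-k/M)\mathbf u$, where $\mathbf u$ is the average of $\mathbf y$ over the $M-k$ periods ending with $t$. We have $\mathbf u\in F$, $\mathbf u\ge0$ and
$$\bar u\le\frac{\pi^C-2z}{1-z/\pi^C}\le\pi^C-z.$$
Since $x(\pi^C+a)=\kappa+h$, Lemma 3 shows that
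$$\mathbf b(t+k)+(\kappa+h)\mathbf 1\le(1-x)\mathbf u+x(\pi^C+a)\mathbf 1\in F.$$
Lemma 1, applied at $t+k$, now gives (A.7) with $\ell=k+3M+4$. By (A.8), poor dates have frequency at most $e^{-d\gamma M}$, which is below $z/\pi^C$ when $A$ is large.

*Case 2: full liability and constant marginal cost.* Let $\kappa\le z$. A firm that produces $nq^C\in\Gamma$ while all others shut down earns $n\pi^C$. So $F$ contains every $\mathbf v$ with $\sum_iv_i^+\le n\pi^C$.

At a date that is not inefficient, we therefore have $\sum_i(b_i(t)+2\kappa)^+>n\pi^C$. The $M$-period average of $\frac1n\sum_i\pi_i^+$ is then at least $\frac1n\sum_ib_i(t)^+>\pi^C-2z$. Thus every poor date is inefficient, and Theorem 1 completes the proof. ∎

## Appendix B: Aggregative Games

The efficiency result does not need the ability to flood the market. Consider a symmetric $n$-player game with a finite action set $\Gamma$ and payoffs $y_i$. Let $q^C$ and $K$ be two actions whose symmetric profiles yield $\pi^C$ and $w<\pi^C$. Define the process, the set $F$ and inefficient dates as before.

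**Proposition 3.** *If the game satisfies (E) and (P), then Theorem 1 holds for every $\kappa$ with $0<\kappa\le\pi^C-w$.*

**Proof.** The proofs of Lemma 1, Lemma 2(i) and Theorem 1 use only the finiteness of $\Gamma$, properties (E) and (P), and the inequality $\kappa\le\pi^C-w$. ∎

These conditions hold for a familiar class of aggregative games. Let $\Gamma\subset\mathbb R$, and let $y_i=\varphi(q_i,Q)$, where $\varphi$ is concave in its first argument and nonincreasing in its second. Suppose that $q^C\in\Gamma$ maximizes $\varphi(q,nq)$ over the convex hull of $\Gamma$, and that the largest action $K$ does not.

If the players in $S\subseteq N$ have mean action $m$ and all others play $K$, then $Q\ge nm$. Hence
$$\sum_{j\in S}\varphi(q_j,Q)\le|S|\,\varphi(m,Q)\le|S|\,\varphi(m,nm)\le|S|\pi^C,$$
which gives both (E) and (P). Subject to the condition on $q^C$ and $K$, this class includes Cournot markets with any capacity above the collusive quantity, common-pool resource games with decreasing average returns and convex costs, and lottery contests with positive bids and linear costs.
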